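# When Are Random Action and Observation Delays Equivalent? A Sharp Threshold for Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sintes, Bušić and Zhu (2026) proved that Observation Delay (OD) and Action Delay (AD) are equivalent in Dec-POMDPs when delays are constant, and left stochastic delays open. We give a necessary and sufficient condition for equivalence under an arbitrary exogenous delay process, allowing correlation across agents and time, reordering and loss. The process assigns an *ambiguity number* $N_i$ to each agent. The two regimes are equivalent in every environment if and only if each command packet of agent $i$ can hold $N_i$ actions. Constant delays have $N_i=1$, which recovers the earlier theorem. Below the threshold, AD is not equivalent to OD for any delay law, however much computation the actuator performs, and we determine the worst-case simulation error exactly.

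For independent delays in $\{0,\dots,K\}$ with acknowledgments, the threshold is a difference of consecutive Catalan numbers. For delays in $\{k,k+1\}$ it is $3\cdot 2^k$. In both cases, one missing slot can cost almost the entire return. Finally, we construct fully observed two-action MDPs in which a vanishing fraction of packets is one step late, yet the optimal average reward tends to $1$ under OD and to $0$ under AD with packets of any polynomial size.

**Keywords:** Reinforcement Learning, Multi-Agent, Dec-POMDP, Random Delays, Communication Complexity

## 1 Introduction

Controllers that operate over a network face latencies that change from one message to the next. The latency may affect measurements on their way to the controller, or commands on their way to the actuator. Work on delayed Reinforcement Learning (RL) commonly treats one of these cases and appeals to an equivalence for the other. For constant delays this is justified. Katsikopoulos and Engelbrecht (2003) established it for one agent, and Sintes, Bušić and Zhu (2026) constructed a trajectory-preserving bijection between the joint policies of the two regimes in any Dec-POMDP. The latter authors name stochastic delays as a case their argument does not reach.

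This paper settles that case for exogenous delays. The difficulty is that a command must be written before the sender learns what happened to the commands still in transit. Suppose delays are $0$ or $1$. The packet sent at time $\tau$ can be the freshest one in three situations: at time $\tau$, at time $\tau+1$ after a prompt arrival, or at time $\tau+1$ after a late arrival. An agent under OD can act differently in all three. An agent under AD can imitate it by sending three actions, one for each situation.

Our main theorem says that no encoding improves on this enumeration, for any delay process, even if only optimal values must be preserved. We then compute the resulting threshold for independent delays and show that the constant-delay equivalence is unstable under rare perturbations.

Section 2 reviews earlier results and Section 3 sets up the model. Section 4 proves the characterization, derives its corollaries and computes the threshold. Section 5 quantifies the loss below it.

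## 2 Related Work

The closest result is Theorem 1 of Sintes, Bušić and Zhu (2026), which covers constant, agent-dependent delays with a warm-started first-in first-out (FIFO) buffer. We borrow their method of comparing the information behind an action at the time it takes effect. Liotet (2023) proves a single-agent equivalence for constant non-integer delays.

For random delays, Katsikopoulos and Engelbrecht (2003) and Bouteiller et al. (2021) give state augmentations, and Valensi et al. (2024) study execution delays that the agent observes. Nath et al. (2021) prove the equivalence for constant delays and invoke it to restrict their stochastic analysis to OD. Lee et al. (2025) make a similar restriction. Our results show that this step needs further hypotheses when a command's delay is unknown at sending time.

Sending several actions per packet is standard in networked control (Hekler et al., 2012), and Wen et al. (2026) apply it to world models. Zhao et al. (2013) show that sensor-side and actuator-side delays can have different effects under particular packet-based control laws. Nearest to our model, Wikman et al. (2026) send a matrix of actions indexed by arrival time and by time since arrival. They point out that the sender does not know which earlier actions will be executed, and they estimate these heuristically. We know of no earlier work that determines the packet size at which the two regimes become equivalent.

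Several of our tools are classical. A table of contingent actions is a prescription in the sense of Nayyar et al. (2013). The term *ambiguity* comes from coding with side information (Orlitsky, 1990). Hiding a random table from a receiver who holds the index is the idea behind lower bounds for one-way communication and random access codes (Kremer et al., 1999; Ambainis et al., 2002). The additional obstacle here is that the environment cannot see the delays. The index must therefore be generated by the agent's own actions, and the agent may try to make it predictable.

## 3 Background

### 3.1 Cooperative Multi-agent Reinforcement Learning

An *environment* is a Dec-POMDP with $n$ agents, a finite state space, finite action sets $A_i$ and finite observation sets $\Omega_i$. Time runs from $0$ to a horizon $T\le\infty$. At time $t$, the joint observation $\mathbf o_t$ is drawn given $(s_t,\mathbf a_{t-1})$, the joint action $\mathbf a_t$ takes effect, the team receives $R(s_t,\mathbf a_t)$, and $s_{t+1}$ is drawn given $(s_t,\mathbf a_t)$.

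A *return* is a bounded measurable function of the trajectory $(s_t,\mathbf o_t,\mathbf a_t)_t$. We write $J^*$ for the supremum of its expectation over the joint policies of a regime.

### 3.2 Modeling Delays

Each agent has a link on which one time-stamped message is sent per step. Let $\sigma_{i,t}$ be the largest stamp received by time $t$, with $\sigma_{i,t}=-1$ if nothing has arrived. It is a *stamp sequence*, meaning that it is nondecreasing and $-1\le\sigma_{i,t}\le t$. If message $\tau$ has delay $d_{i,\tau}\in\{0,1,\dots,\infty\}$, then

$$\sigma_{i,t}=\max\big(\{-1\}\cup\{\tau\ge0:\tau+d_{i,\tau}\le t\}\big).$$

At time $\tau$ the sender also sees a finite-valued signal $z_{i,\tau}$ about the link. This may be an acknowledgment, a forecast, or nothing. The *header* $z_{i,0:\tau}$ accompanies message $\tau$ free of charge in both regimes. The *link law* $\mu$ is the joint law of all stamps and signals.

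- **Observation Delay:** the decision maker sits at the receiving end. Message $\tau$ delivers $o_{i,0:\tau}$, and actions take effect immediately.
- **Action Delay:** the decision maker sits at the sending end and observes immediately. Message $\tau$ delivers a packet of $m_i\ge1$ actions to the actuator.

The usual AD model has $m_i=1$. We write $\mathbf m=(m_1,\dots,m_n)$.

## 4 Formal Equivalence of Random Delays in Multi-Agent Settings

### 4.1 Definitions and Notation

**Definition 1 (History and OD Policy).** The *view* and the *history* of agent $i$ at time $t$ are

$$v_{i,t}=(\sigma_{i,0:t},\,z_{i,0:\sigma_{i,t}}),\qquad h_{i,t}=(v_{i,t},\,o_{i,0:\sigma_{i,t}}).$$

Only views of positive probability are considered. An OD policy is a measurable map $a_{i,t}=\pi_i(h_{i,t},\xi_i)$, where the seed $\xi_i$ is uniform on $[0,1]$.

The agent's past actions can be recomputed from $(h_{i,t},\xi_i)$, so this definition includes every randomized policy on observation-action histories.

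**Definition 2 (AD Policy).** An AD policy consists of a measurable encoder and decoder,

$$c_{i,\tau}=e_i(z_{i,0:\tau},o_{i,0:\tau},\xi_i)\in A_i^{m_i},\qquad a_{i,t}=f_i(v_{i,t},c_{i,0:\sigma_{i,t}},\xi_i).$$

Two AD policies are identified if they produce the same action for every history and seed. The decoder is a *selector* if, whenever $\sigma_{i,t}\ge0$, it executes an entry of the freshest packet whose position depends only on $v_{i,t}$.

A general decoder has unlimited memory, shares the seed, and may even read earlier packets that were lost. Our impossibility results hold for all such decoders, while our constructions use only selectors. We denote the joint policy sets by $\Pi_{OD}(\mu)$ and $\Pi_{AD}(\mu,\mathbf m)$.

**Definition 3 (Ambiguity Number).** For $\tau\ge0$, let $\mathcal Q_\tau$ be the set of finite stamp sequences $p=(p_0,\dots,p_t)$, of any length with $t\le T$, that end in $p_t=\tau$. We call them *patterns*. Set

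$$\mathcal P_i(\tau,z)=\{p\in\mathcal Q_\tau:\ \mu(\sigma_{i,0:t}=p,\ z_{i,0:\tau}=z)>0\},\qquad N_i=\sup_{\tau,z}|\mathcal P_i(\tau,z)|.$$

Thus $N_i$ counts the situations in which a packet may be the freshest one, given what its sender knows about the link.

**Definition 4 (Miss Probability).** A *list scheme* $L$ assigns to every $(i,\tau,z)$ a set $L_i(\tau,z)\subseteq\mathcal Q_\tau$ of size at most $m_i$. It *covers* a realization of the link if

$$\sigma_{i,0:t}\in L_i(\sigma_{i,t},z_{i,0:\sigma_{i,t}})\quad\text{for all }i,t\text{ with }\sigma_{i,t}\ge0.$$

For finite $T$, let $\delta=1-\max_L\mu(L\text{ covers})$.

A scheme covers almost surely exactly when each $L_i(\tau,z)$ contains $\mathcal P_i(\tau,z)$. Hence

$$\delta=0\iff m_i\ge N_i\text{ for all }i.\tag{1}$$

### 4.2 Information Equivalence

**Assumption 1 (Exogenous Link).** The link process, the environment noise and the individual seeds are mutually independent. The environment responds only to executed actions.

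**Assumption 2 (Decentralized Execution with Warm Start).** Each agent follows its own local policy. In both regimes, it may choose its actions before the first arrival as a function of time and of its seed.

These assumptions hold throughout. They are the counterparts of the no-leakage, decentralization and initialization assumptions of Sintes et al. We run all policies on one probability space, with the same link, seeds and environment noise.

**Lemma 1 (From AD to OD).** *There is an injection $\Phi=(\phi_1,\dots,\phi_n):\Pi_{AD}(\mu,\mathbf m)\to\Pi_{OD}(\mu)$ such that $\boldsymbol\pi$ and $\Phi(\boldsymbol\pi)$ almost surely generate the same trajectory.*

*Proof.* Every packet $c_{i,\tau}$ with $\tau\le\sigma_{i,t}$ is a function of $(h_{i,t},\xi_i)$. Substituting the encoder into the decoder therefore gives an OD policy, which defines $\phi_i$. It is injective by the identification in Definition 2. The trajectories agree by induction on $t$. ∎

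**Lemma 2 (From OD to AD).** *For every list scheme $L$ and joint OD policy $\boldsymbol\pi$, there is a joint AD policy, with selectors depending only on $L$, that takes the same action as $\boldsymbol\pi$ at every history whose pattern is listed or whose last stamp is $-1$. The two trajectories coincide whenever $L$ covers the link.*

*Proof.* Order each list. At time $\tau$, if $p$ is the $j$-th pattern of $L_i(\tau,z_{i,0:\tau})$, the encoder writes

$$\pi_i\big((p,z_{i,0:\tau}),\,o_{i,0:\tau},\,\xi_i\big)$$

in slot $j$. All these arguments are available at time $\tau$. Slots that correspond to no possible view are filled arbitrarily. The selector executes the slot of the realized pattern, or slot $1$ if that pattern is unlisted. Before the first arrival it plays as $\pi_i$ does, by Assumption 2. The last claim follows by induction on $t$. ∎

To show that this construction is optimal, we use an environment that asks each agent to report its stamps and to certify the report.

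**Definition 5 (Reporting Game).** Fix a finite $T$, an integer $q\ge2$, and a function $g$ from joint stamp sequences to $[0,1]$. The environment $\mathcal M_q(g)$ is defined as follows.

- At time $\tau$, agent $i$ observes only a new, independent, uniformly random table $X_{i,\tau}:\mathcal Q_\tau\to\{1,\dots,q\}$.
- Its action at time $t$ is a pair $(\hat\sigma_{i,t},y_{i,t})\in\{-1,\dots,T\}\times\{1,\dots,q\}$.
- A play is *valid* if each $\hat\sigma_i$ is a stamp sequence and $y_{i,t}=X_{i,\hat\sigma_{i,t}}(\hat\sigma_{i,0:t})$ whenever $\hat\sigma_{i,t}\ge0$.
- The return is a single reward at time $T$, equal to $g(\hat\sigma)$ for a valid play and to $0$ otherwise.

This is a finite Dec-POMDP whose state records the tables and past actions. It makes no reference to the actual link. Under OD, the *truthful policy* reports $\hat\sigma=\sigma$ and reads $y$ from the freshest table. It is always valid and earns $\mathbb E_\mu g(\sigma)$.

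**Lemma 3 (Extraction of Lists).** *There is a constant $C=C(\mu,T,\mathbf m)$, independent of $q$, with the following property. For every joint AD policy in $\mathcal M_q(g)$, there are an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-C/q$ and sets $\hat L_i(\tau,z)\subseteq\mathcal Q_\tau$, all determined by the tables and seeds. On $\mathcal E$, these sets form a list scheme, and every valid play satisfies, for all $i$ and $t$:*

*(a) $\hat\sigma_{i,t}\le\sigma_{i,t}$;*

*(b) if $\hat\sigma_{i,t}=\sigma_{i,t}=\tau\ge0$, then $\hat\sigma_{i,0:t}\in\hat L_i(\tau,z_{i,0:\tau})$.*

*Proof.* Fix an agent and drop its index. Let $\mathcal V$ be its finite set of views, and let $\mathcal Q=\bigcup_\tau\mathcal Q_\tau$. For a view $v$ with last stamp $\tau$, let $y(v)$ be the second component of the action taken at $v$. Observations do not depend on actions, so $y(v)$ is a function of $(X_{0:\tau},\xi)$, defined whether or not $v$ occurs.

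*Guessing an unseen table.* If $u>\tau$ and $p\in\mathcal Q_u$, then $X_u(p)$ is uniform and independent of $y(v)$. The probability that $y(v)=X_u(p)$ for some such pair $(v,p)$ is therefore at most $|\mathcal V||\mathcal Q|/q$. Outside this event, every valid play satisfies (a).

*Answering too many queries.* Let $\mathcal V(\tau,z)$ be the set of views with last stamp $\tau$ and header $z$, and define

$$\hat L(\tau,z)=\{p\in\mathcal Q_\tau:\ y(v)=X_\tau(p)\text{ for some }v\in\mathcal V(\tau,z)\}.$$

Then (b) holds by the definition of validity.

To bound the size of this set, fix $(\tau,z)$ and condition on $(X_{0:\tau-1},\xi)$. This fixes the packets $c_{0:\tau-1}$ sent under header $z$. For $v\in\mathcal V(\tau,z)$ we can thus write $y(v)=y(v,c_\tau)$, where $y(\cdot,\cdot)$ is a fixed function and the packet $c_\tau$ is the same for all these views.

If $|\hat L(\tau,z)|>m$, there exist a packet value $c$, views $v^0,\dots,v^m$ and distinct patterns $p^0,\dots,p^m$ such that $y(v^j,c)=X_\tau(p^j)$ for all $j$. Each fixed choice has probability $q^{-(m+1)}$. There are $((T+2)q)^m$ packet values, so

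$$\Pr\big(|\hat L(\tau,z)|>m\big)\le\frac{(T+2)^m\,(|\mathcal V||\mathcal Q|)^{m+1}}{q}.$$

Let $\mathcal E$ be the event that neither kind of failure occurs for any agent or any of the finitely many pairs $(\tau,z)$. A union bound completes the proof. ∎

### 4.3 Main Result

Lemma 2 turns lists into policies. Lemma 3 turns any policy back into lists that are independent of the link. Together they give matching upper and lower bounds.

**Theorem 1 (Sharp Threshold for Joint Policy Equivalence).** *For every link law $\mu$, horizon $T\le\infty$ and packet sizes $\mathbf m$, the following are equivalent.*

1. *$m_i\ge N_i$ for every agent $i$.*
2. *In every environment, $\Phi:\Pi_{AD}(\mu,\mathbf m)\to\Pi_{OD}(\mu)$ is a trajectory-preserving bijection, and its inverse is implemented by selectors.*
3. *$J^*_{AD}(\mu,\mathbf m)=J^*_{OD}(\mu)$ for every environment and return.*
4. *There is a link law $\mu'$ such that $J^*_{AD}(\mu,\mathbf m)=J^*_{OD}(\mu')$ for every environment and return.*

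*Moreover, let $T$ be finite and let $\mathbb P^{\boldsymbol\pi}$ denote the joint law of the link and the trajectory. Then*

$$\sup_{\mathcal M}\ \sup_{\boldsymbol\pi\in\Pi_{OD}}\ \inf_{\boldsymbol\pi'\in\Pi_{AD}}\big\|\mathbb P^{\boldsymbol\pi}-\mathbb P^{\boldsymbol\pi'}\big\|_{TV}=\delta.\tag{2}$$

*With $Z=1+n(T+1)(T+2)/2$, the supremum over environments and $[0,1]$-valued returns satisfies*

$$\delta/Z\ \le\ \sup\,\big(J^*_{OD}(\mu)-J^*_{AD}(\mu,\mathbf m)\big)\ \le\ \delta.\tag{3}$$

We prove the two quantitative statements first and then deduce the equivalences.

*Proof.* **Part 1: The simulation error.** Applying Lemma 2 to an optimal list scheme gives the upper bounds in (2) and (3).

For the lower bound, fix an AD policy in $\mathcal M_q(g)$. Let $W$ be the event that the play is valid and $\hat\sigma=\sigma$. Condition on any value of the tables and seeds in $\mathcal E$. Then $\hat L$ is a fixed list scheme, and the link still has law $\mu$ by Assumption 1. By Lemma 3(b), $W$ implies that $\hat L$ covers the link. Hence

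$$\Pr(W\mid X,\xi)\le1-\delta\quad\text{on }\mathcal E.\tag{4}$$

So $\Pr(W)\le1-\delta+C/q$ for every AD policy, while $\Pr(W)=1$ for the truthful OD policy. Letting $q\to\infty$ proves (2).

**Part 2: The value gap.** Choose

$$g(\hat\sigma)=\frac1Z\Big(1+\sum_{i=1}^n\sum_{t=0}^T(\hat\sigma_{i,t}+1)\Big)\in[1/Z,\,1].$$

On $\mathcal E$, the reward is at most $g(\sigma)-\mathbf 1_{W^c}/Z$. Indeed, an invalid play earns $0$, and a valid play outside $W$ has $\hat\sigma\le\sigma$ with at least one strict inequality, by Lemma 3(a). Using (4), and bounding the reward by $1$ outside $\mathcal E$, we obtain

$$J^*_{AD}(\mu,\mathbf m)\le\mathbb E_\mu g(\sigma)-\delta/Z+C/q\quad\text{in }\mathcal M_q(g).\tag{5}$$

The truthful policy earns $\mathbb E_\mu g(\sigma)$, so letting $q\to\infty$ proves (3).

**Part 3: Sufficiency.** Under statement 1, the sets $\mathcal P_i(\tau,z)$ form a list scheme containing every possible pattern. By Lemma 2, each OD policy is the image under $\Phi$ of a policy with selectors. With Lemma 1, this gives statement 2. Statement 2 implies 3, and 3 implies 4 with $\mu'=\mu$.

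**Part 4: Necessity.** Assume statement 4. We may take $T$ finite. Indeed, for $T=\infty$ the number $N_i$ is the supremum of its finite-horizon values, and a finite game can be continued by an absorbing state with zero reward.

Keep the function $g$ of Part 2. Consider first the variant of $\mathcal M_q(g)$ in which each table is constant, equal to a single uniform symbol. Under AD, an agent can send the one action consisting of $\tau$ and that symbol, and the actuator can execute the freshest packet. This is truthful, so $J^*_{AD}\ge\mathbb E_\mu g$.

The proof of Lemma 3(a) applies unchanged to OD policies in this variant, under the link law $\mu'$. Since $g$ is increasing, it gives $J^*_{OD}(\mu')\le\mathbb E_{\mu'}g+C'/q$, with $C'$ independent of $q$. Statement 4 and $q\to\infty$ now yield $\mathbb E_\mu g\le\mathbb E_{\mu'}g$.

Return to $\mathcal M_q(g)$. The truthful policy for $\mu'$, statement 4 and (5) give

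$$\mathbb E_\mu g\le\mathbb E_{\mu'}g\le J^*_{OD}(\mu')=J^*_{AD}(\mu,\mathbf m)\le\mathbb E_\mu g-\delta/Z+C/q.$$

Letting $q\to\infty$ forces $\delta=0$, which is statement 1 by (1). ∎

**Corollary 1 (Single-Action Packets).** *Let $m_i=1$ for all $i$. Equivalence holds for all constant delays $(k_1,\dots,k_n)$. Conversely, if it holds, then almost surely no agent's age $t-\sigma_{i,t}$ ever increases after its first arrival.*

*Proof.* If $\sigma_{i,t}=\max(t-k_i,-1)$, at most one pattern ends in each $\tau\ge0$, so $N_i\le1$. Conversely, suppose $\sigma_{i,t}=\sigma_{i,t+1}=\tau\ge0$ with positive probability. Then some $\mathcal P_i(\tau,z)$ contains two patterns of different lengths, so $N_i\ge2$. ∎

For constant delays the one-slot selector is the FIFO buffer, so the first assertion is the theorem of Sintes et al.

**Corollary 2 (General-Sum Games).** *Suppose each agent has its own return and $m_i\ge N_i$ for all $i$. Then $\Phi$ is a payoff-preserving bijection between the Nash equilibria of the two regimes.*

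*Proof.* The map $\Phi$ preserves trajectories, hence all payoffs. It is a product of local bijections, so it also matches unilateral deviations. ∎

This confirms an extension anticipated in the conclusion of Sintes et al.

**Remarks:**

- **Scope of sufficiency.** Lemmas 1 and 2 are identities between functions and use no independence. In particular, any initial information available in both regimes can be appended to the seeds.
- **Scope of necessity.** The truthful policy reads only the freshest observation. The advantage of OD therefore does not come from its messages being cumulative.

### 4.4 Mixed Delay Configuration

**Corollary 3 (Mixed Regimes).** *Suppose the agents in a set $I$ are under AD and the others under OD. The system has the same trajectory laws as the pure OD system in every environment if and only if $m_i\ge N_i$ for all $i\in I$.*

*Proof.* For sufficiency, apply $\phi_i$ to the agents in $I$. For necessity, pass to a finite horizon at which some $i\in I$ has $m_i<N_i$. All ambiguity numbers are then finite. By Lemmas 1 and 2, each OD agent $j$ can be replaced by an AD agent with $\max(1,N_j)$ slots. Theorem 1 then provides an environment with unequal optimal values. ∎

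**Corollary 4 (Composition of Simultaneous Delays).** *Suppose that at time $\tau$ the encoder of agent $i$ knows only $o_{i,0:\varphi_i(\tau)}$, where $\varphi_i$ is a second stamp process recorded in the header and $\varphi_i(-1)=-1$. If $m_i\ge N_i$, the policies it can implement are exactly the functions of*

$$\big(v_{i,t},\ o_{i,0:\varphi_i(\sigma_{i,t})},\ \xi_i\big).$$

*Proof.* Replace $o_{i,0:\tau}$ by $o_{i,0:\varphi_i(\tau)}$ in the proofs of Lemmas 1 and 2. ∎

Random delays therefore combine by composing their stamp processes. For constant delays, composition reduces to the addition rule of Sintes et al.

### 4.5 The Threshold for Independent Delays

We now consider one agent. A *$(k,K)$-link* has i.i.d. delays with support exactly $\{k,\dots,K\}$ and immediate acknowledgments $z_\tau=\sigma_{\tau-1}$, with $z_0=-1$. Let $\rho>0$ be the smallest probability of a delay value.

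A *segment* is a sequence $(D_0,\dots,D_j)$ in $\{k,\dots,K\}$ such that $D_{l+1}\le D_l+1$ for all $l<j$ and $D_j=j$. Let $N(k,K)$ be the number of segments.

**Lemma 4 (Forcing a Segment).** *Let $\tau\ge K$, and condition on the delays $d_u$ for $u<\tau-K$. There is a header $z^*$ such that, for every segment, some assignment of $d_{\tau-K},\dots,d_{\tau+K}$ forces*

$$z_{0:\tau}=z^*\qquad\text{and}\qquad\sigma_{\tau+l}=\tau+l-D_l\quad(0\le l\le j).$$

*This assignment has conditional probability at least $\rho^{2K+1}$.*

*Proof.* The numbers $u_l=\tau+l-D_l$ are nondecreasing and lie in $[\tau-K,\tau]$. If $u$ is one of them, set $d_u=D_l$ for the least $l$ with $u_l=u$, so that message $u$ arrives at time $\tau+l$. Give every other message in $[\tau-K,\tau+K]$ delay $K$.

None of these messages arrives before time $\tau$. The header is thus determined by the earlier delays and is the same for all segments.

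By time $\tau+l$, message $u_l$ has arrived. Consider a message $u$ with $u_l<u\le\tau+l$. Either it first occurs as $u_{l'}$ with $l'>l$ and arrives at time $\tau+l'$, or it arrives at time $u+K>u_l+K\ge\tau+l$. In both cases it has not yet arrived, so $\sigma_{\tau+l}=u_l$. ∎

**Theorem 2 (Exact Packet Size).** *For a $(k,K)$-link and $T\ge2K$, the ambiguity number is $N(k,K)$. With $\mathrm{Cat}_r=\frac1{r+1}\binom{2r}{r}$,*

$$N(k,k)=1,\qquad N(k,k+1)=3\cdot2^k,\qquad N(0,K)=\mathrm{Cat}_{K+2}-\mathrm{Cat}_{K+1}.$$

*Proof.* Lemma 4 with $\tau=K$ shows that the ambiguity number is at least $N(k,K)$.

For the reverse inequality, add fictitious messages of delay $K$ at all negative times. Let $\tilde\sigma_t$ be the resulting freshest stamp, so that $\sigma_t=\max(\tilde\sigma_t,-1)$. The ages $t-\tilde\sigma_t$ lie in $\{k,\dots,K\}$ and grow by at most one per step. If $\sigma_{\tau+j}=\tau\ge0$, the ages at times $\tau,\dots,\tau+j$ form a segment. This segment and the header determine the pattern, so $|\mathcal P(\tau,z)|\le N(k,K)$.

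It remains to count. If $K=k$, there is one segment. If $K=k+1$, the growth constraint is vacuous, and the cases $j=k$ and $j=k+1$ contribute $2^k$ and $2^{k+1}$ segments.

If $k=0$, put $x_l=D_l-l+1$. The conditions become

$$x_0\ge\dots\ge x_j=1,\qquad x_l\le K+1-l.$$

Segments thus correspond to partitions inside the staircase $(K+1,K,\dots,1)$ that have a part equal to $1$. The staircase $(r,\dots,1)$ contains $\mathrm{Cat}_{r+1}$ partitions, including the empty one (Stanley, 2015). Subtracting $1$ from every part matches the partitions having no part equal to $1$ with those inside $(K,\dots,1)$. The count is therefore $\mathrm{Cat}_{K+2}-\mathrm{Cat}_{K+1}$. ∎

| Maximum delay $K$ | 0 | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| Actions per packet $N(0,K)$ | 1 | 3 | 9 | 28 | 90 | 297 | 149,226 |

## 5 Performance Gap Below the Threshold

The lower bound in (3) can be small, and the reporting game uses many actions. We now show that the loss can be almost total, first with only one slot missing and then with only two actions.

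### 5.1 One Missing Slot

**Theorem 3 (Zero-One Law).** *Fix a $(k,K)$-link and a packet size $m$. If $m\ge N(k,K)$, optimal values agree in every environment. If $m<N(k,K)$, then for every $\varepsilon>0$ there is a finite-horizon single-agent environment with return in $\{0,1\}$ such that*

$$J^*_{OD}\ge1-\varepsilon\qquad\text{and}\qquad J^*_{AD}\le\varepsilon.$$

*Proof.* The first claim follows from Theorems 1 and 2. For the second, let $\Sigma=\sum_{t=0}^T\sigma_t$. Each $\sigma_t$ lies in $[t-K,t]$ and depends only on the delays of messages sent in that interval, so $\operatorname{Var}\Sigma=O(T)$. Use $\mathcal M_q(g)$ with

$$g(\hat\sigma)=\mathbf 1\Big\{\sum_t\hat\sigma_t\ge\mathbb E\Sigma-T^{2/3}\Big\}.$$

By Chebyshev's inequality, the truthful OD policy wins with probability tending to $1$ as $T\to\infty$.

Fix an AD policy and condition on tables and seeds in $\mathcal E$. Cut $[0,T]$ into $M=\lfloor(T+1)/(2K+1)\rfloor$ consecutive blocks of the form $[\tau-K,\tau+K]$, ignoring the remainder. Call such a block *missed* if, for some $t\in[\tau,\tau+K]$ with $\sigma_t=\tau$, no pattern $(p_0,\dots,p_t)\in\hat L(\tau,z_{0:\tau})$ satisfies $p_{\tau:t}=\sigma_{\tau:t}$. Whether a block is missed is determined by the delays of that block and the earlier ones.

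Condition on the earlier blocks, and take $z^*$ from Lemma 4. The list $\hat L(\tau,z^*)$ has at most $m<N(k,K)$ elements, so some segment is not represented in it. By Lemma 4, the block is missed with conditional probability at least $\rho^{2K+1}$. The number $Y$ of missed blocks therefore stochastically dominates a $\mathrm{Binomial}(M,\rho^{2K+1})$ variable.

In a valid play, Lemma 3(b) rules out $\hat\sigma_{\tau:t}=\sigma_{\tau:t}$ at a time $t$ witnessing a miss. By Lemma 3(a), each missed block then contains a time at which $\hat\sigma<\sigma$, and $\sum_t\hat\sigma_t\le\Sigma-Y$. The conditional probability of winning is thus at most

$$\Pr\big(\mathrm{Binomial}(M,\rho^{2K+1})<2T^{2/3}\big)+\Pr\big(\Sigma-\mathbb E\Sigma\ge T^{2/3}\big).$$

This bound tends to $0$ and depends on neither $q$ nor the policy. Choose $T$ large, and then choose $q$ so that $C/q\le\varepsilon/2$. ∎

### 5.2 Rare Jitter in a Two-Action MDP

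Consider the $(k,k+1)$-link on which a message is one step late with probability $\eta\in(0,1)$. No message is lost or overtaken. Let $\kappa=\eta k$, the expected number of late messages among $k$.

We define a fully observed MDP with actions $\pm1$. At each time $\tau$, it draws an independent uniformly random function $F_\tau:\{\pm1\}^k\to\{\pm1\}$. The state and reward are

$$s_t=(F_{t-k},\dots,F_t,\ a_{t-k},\dots,a_{t-1}),\qquad r_t=a_t\,F_{t-k}(a_{t-k},\dots,a_{t-1}),$$

where entries with negative index equal $1$. In this subsection, $J^*$ is the optimal value of $\limsup_T\frac1T\mathbb E\sum_{t<T}r_t$. With constant delay $k$, it equals $1$ in both regimes.

**Theorem 4 (Instability of the Constant-Delay Equivalence).** *If $\kappa\ge2$, then for every packet size $m$,*

$$J^*_{OD}=1-\eta,\qquad J^*_{AD}\le\frac{2\sqrt{\ln(m\kappa)}+3}{\sqrt\kappa}.$$

*If decoders are restricted to selectors, the same bounds hold in an MDP whose states have $(k+1)^2+k$ bits.*

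In particular, take $\eta=k^{-1/2}$ and $\ln m=o(\sqrt k)$. Then $J^*_{OD}\to1$ and $J^*_{AD}\to0$ as $k\to\infty$.

The idea is that earning reward correlates the actions with the delays. Such actions are unpredictable to the sender, who then cannot tell which entries of $F_\tau$ to transmit. We use the finite class lemma of Massart (2000): if $F$ is a vector of independent uniform signs and $u_1,\dots,u_M$ are fixed vectors, then

$$\mathbb E\max_c\langle F,u_c\rangle\le\sqrt{2\ln M}\,\max_c\|u_c\|_2.\tag{6}$$

*Proof.* **Part 1: The OD value.** For $t\ge k$, let $\ell_t=d_{t-k}-k$. These variables are i.i.d. Bernoulli$(\eta)$, and $\sigma_t=t-k-\ell_t$. Fix a policy in either regime and condition on its seed. By induction, $a_t$ is a function of $F_{0:\sigma_t}$ and $(\ell_s)_{s\le t}$.

On $\{\ell_t=1\}$, the actions up to time $t$ and the rewards before time $t$ do not depend on $F_{t-k}$, whose entries have mean zero. Hence

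$$\mathbb E[r_t\,\ell_t\,\mathbf 1_B]=0\tag{7}$$

for every event $B$ determined by $(r_s,\ell_s)_{s<t}$. In particular, $\mathbb E r_t\le1-\eta$. Under OD, the agent knows $F_{t-k}$ and its own past actions whenever $\ell_t=0$, so it attains this bound.

**Part 2: A stopping argument.** Now fix an AD policy, a number $\varepsilon\in(0,2]$, and a block $I=\{t_0,\dots,t_0+k-1\}$ with $t_0\ge2k$. For $t\in I$, define

$$x_t=r_t\,(1-\ell_t/\eta),\qquad B_t=\Big\{\sum_{s=t_0}^{t'}x_s\ge\varepsilon k\text{ for some }t'\in[t_0,t-1]\Big\}.$$

By (7), $\mathbb Ex_t=\mathbb Er_t$ and $\mathbb E[x_t\mathbf 1_{B_t}]=\mathbb E[r_t\mathbf 1_{B_t}\mathbf 1_{\ell_t=0}]$. The sum $\sum_{t\in I}x_t\mathbf 1_{B_t^c}$ stops when it first reaches $\varepsilon k$, and its terms are at most $1/\eta$. Therefore

$$\sum_{t\in I}\mathbb Er_t\le\varepsilon k+\frac1\eta+\sum_{t\in I}\mathbb E[r_t\mathbf 1_{B_t}\mathbf 1_{\ell_t=0}].\tag{8}$$

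**Part 3: Unpredictability of the index.** Fix $t\in I$ and put $\tau=t-k$. Condition on $F_{0:\tau-1}$, on $(\ell_s)_{s<\tau}$ and on $\ell_t=0$. The remaining relevant variables are $F_\tau$ and $\lambda=(\ell_\tau,\dots,\ell_{t-1})$, which are independent.

Since $\sigma_{t-1}\le\tau-1$, the index $(a_\tau,\dots,a_{t-1})$ is a function $\beta(\lambda)$. For $\tau\le s<t$, the reward $r_s$ involves only $F_{s-k}$, actions before $\tau$, and this index. The first two are fixed by the conditioning, so $r_s=r_s(\beta(\lambda))$ for a fixed function $r_s(\cdot)$. In particular, $B_t$ is determined by $\lambda$. Put

$$w(b)=\Pr(\beta(\lambda)=b,\ B_t).$$

On the event defining $w(b)$, some partial sum of the variables $V_s=r_s(b)(1-\ell_s/\eta)$, $t_0\le s<t$, reaches $\varepsilon k$. For fixed $b$ these variables are independent and centered, with $|V_s|\le1/\eta$ and $\mathbb EV_s^2\le1/\eta$.

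Let $\theta=\varepsilon\eta/2\le\eta$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\theta V_s}\le e^{\theta^2/\eta}$. Doob's maximal inequality then yields

$$w(b)\le e^{-\theta\varepsilon k+k\theta^2/\eta}=e^{-\varepsilon^2\kappa/4}.$$

Since $\sum_bw(b)\le1$, it follows that

$$\|w\|_2\le e^{-\varepsilon^2\kappa/8}.\tag{9}$$

**Part 4: What one packet can convey.** Under the same conditioning, the packets $c_{0:\tau-1}$ are fixed and $c_\tau\in\{\pm1\}^m$ is a function of $F_\tau$ alone. Moreover, $a_t=f(c_\tau,\lambda)$ for a fixed function $f$. For each packet value $c$, define

$$u_c(b)=\mathbb E_\lambda\big[f(c,\lambda)\,\mathbf 1\{\beta(\lambda)=b\}\,\mathbf 1_{B_t}\big].$$

Then $|u_c(b)|\le w(b)$. By (6) and (9), the conditional expectation of $r_t\mathbf 1_{B_t}$ is

$$\mathbb E\langle F_\tau,u_{c_\tau}\rangle\le\mathbb E\max_c\langle F_\tau,u_c\rangle\le\sqrt{2m}\,e^{-\varepsilon^2\kappa/8}.\tag{10}$$

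Substituting in (8), dividing by $k$, and averaging over blocks and seeds gives

$$J^*_{AD}\le\varepsilon+\frac1\kappa+\sqrt{2m}\,e^{-\varepsilon^2\kappa/8}.$$

Take $\varepsilon=2\sqrt{\ln(m\kappa)/\kappa}$. If this exceeds $2$, the claimed bound is trivial. Otherwise the last two terms add up to $1/\kappa+\sqrt{2/\kappa}\le3/\sqrt\kappa$, as required.

**Part 5: Selectors.** Replace the uniform function by $F_\tau(b)=\zeta\prod_{l\in U}b_l$, where $\zeta$ is a uniform sign and $U$ is an independent uniform subset of $\{1,\dots,k\}$. This function is described by $k+1$ bits, and its values are centered and pairwise uncorrelated. Parts 1 to 3 are unchanged.

A selector has $f(c,\lambda)=c[\iota(\lambda)]$ for some slot $\iota(\lambda)$. Let $w_j(b)=\Pr(\iota(\lambda)=j,\ \beta(\lambda)=b,\ B_t)$, so that $w_j\ge0$ and $\sum_jw_j=w$. The left side of (10) is then at most

$$\sum_{j=1}^m\mathbb E|\langle F_\tau,w_j\rangle|\le\sum_{j=1}^m\|w_j\|_2\le\Big(m\sum_{j}\|w_j\|_2^2\Big)^{1/2}\le\sqrt m\,\|w\|_2.$$

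So the final bound in (10) still holds, and the conclusion follows as before. ∎

Theorem 4 shows that, for large $\kappa$, retaining a constant fraction of the OD value requires $\ln m=\Omega(\kappa)$. On horizons polynomial in $k$, the next result shows that this order suffices up to logarithmic factors.

**Proposition 1 (Approximate Transfer under Rare Jitter).** *On the same link, let $r\ge11\kappa$ be an integer and $m=2(k+2)^r$. In every environment with finite horizon $T$, every OD policy can be run under AD so that the trajectories coincide with probability at least $1-(T+1)2^{-r}$.*

*Proof.* Given the header, a pattern ending in $\sigma_t=\tau$ is determined by $t-\tau\in\{k,k+1\}$ and by $\ell_\tau,\dots,\ell_{t-1}$, where we set $\ell_s=0$ for $s<k$. List the patterns for which at most $r$ of these bits equal $1$. There are at most $2(k+2)^r$ of them. At any given time, the pattern is unlisted with probability at most

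$$\binom{k+1}{r}\eta^r\le(2e\kappa/r)^r\le2^{-r}.$$

A union bound over time and Lemma 2 finish the proof. ∎

## 6 Discussion

Lemma 2 gives a procedure for zero-shot transfer under random delays. It needs only the ability to evaluate the OD policy, and the selector depends on neither the policy nor the environment. By (2), no other procedure with the same packet size has a smaller worst-case simulation error.

Action sequences and the action matrices of Wikman et al. (2026) need a number of entries that is linear or quadratic in the maximum delay. Theorems 2 to 4 show that packets of these sizes cannot restore equivalence in general, however they are trained or decoded.

These are worst-case statements, and they are compatible with the good empirical performance of such methods. Our hard environments are designed to be sensitive to recent actions. Against general decoders they must also have rich observations: if $|\Omega_i|\le|A_i|^{m_i}$, the encoder can forward each observation and the decoder of Definition 2 can run the policy itself. We do not determine the packet size needed for restricted classes such as smooth or rapidly mixing systems. We also do not treat delays that depend on packet contents, or the sample complexity of learning.

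## 7 Conclusion

Under exogenous random delays, AD and OD are equivalent in every environment exactly when each packet has one slot for every arrival pattern in which it may be the freshest. Constant delays produce a single pattern, which explains the known equivalence. Independent delays produce exponentially many, and smaller packets can lose almost all of the return. The main remaining question is which structural properties of an environment allow much smaller packets.
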